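\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\CK}{\mathcal K}
\newcommand{\CG}{\mathcal G}
\newcommand{\CF}{\mathcal F}
\newcommand{\sfv}{\mathsf v}
\newcommand{\dxi}{\partial_\xi}
\newcommand{\osc}{\operatorname{osc}}

\title{Sharp bounds for a two-level Mimetic Finite Difference method\\ under repeated refinement of meshes with hanging nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-level method of Antonietti, Verani and Zikatanov on the meshes obtained by repeating its midpoint refinement. The initial partition is fixed, consists of convex polygons, and has at least one angle equal to $\pi$. We prove that the condition number has exact order $h^{-3}$ before preconditioning and $h^{-2}$ after it.

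We then determine how much a better sparse coarse matrix can achieve. The best approximation of the Galerkin matrix by a matrix supported on the mesh edges, or by a diagonally dominant matrix with any pattern, has relative condition number of exact order $\Phi$. Here $\Phi=h^{-2/3}$ if every flat angle lies between two boundary edges, and $\Phi=(h^{-1}|\log h|)^{2/3}$ otherwise, for instance when there is a hanging node. With sufficiently damped Jacobi smoothing, $\Phi$ is also the optimal order of the two-level condition number among diagonally dominant coarse matrices. With Gauss--Seidel smoothing, it is optimal among those that overcorrect by a bounded factor or have locally comparable edge weights. The Galerkin two-level method remains uniform, but the Galerkin V(1,1)-cycle with Gauss--Seidel smoothing has condition number at least of order $\Phi$.
\end{abstract}

\section{Introduction}

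A main attraction of the mimetic finite difference (MFD) method \cite{BBL} is that hanging nodes need no special treatment. A hanging node is just a vertex at which some polygon has the angle $\pi$, and the usual shape regularity assumptions allow such vertices. Under these assumptions, Antonietti, Verani and Zikatanov \cite{AVZ} constructed a uniform two-level preconditioner. Their fine mesh is obtained by joining the edge midpoints of each polygon to the mean of its vertices. To limit the number of nonzero entries, they replace the Galerkin coarse matrix by a weighted graph Laplacian on the mesh edges. They test the method on repeatedly refined meshes and indicate a multilevel extension. Uniform two-level, W-cycle and V-cycle estimates have since been obtained for the closely related virtual element method \cite{ABBV}, assuming that all levels are uniformly shape regular. Midpoint refinement is known to be capable of damaging mesh quality, and several alternatives have been proposed \cite{AM,BD,Yu}.

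The purpose of this paper is to determine how far the results of \cite{AVZ} extend along their own hierarchy of meshes. The theorem of \cite{AVZ} concerns one refinement of a shape regular partition, and we do not contradict it. However, repeated refinement at a flat angle destroys shape regularity. We fix a partition into convex polygons with at least one flat angle, refine it $\ell+1$ times, and put $n=2^\ell$ and
\[
\Phi=\begin{cases}
n^{2/3}&\text{if every flat angle lies between two boundary edges},\\
(n\log n)^{2/3}&\text{otherwise}.
\end{cases}
\]
With the discretization and the prolongation of \cite{AVZ}, and a fixed number of point smoothing steps, we prove the following.
\begin{enumerate}[(a)]
\item The stiffness matrix has condition number of order $n^3$. With the coarse matrix of \cite{AVZ}, the preconditioned matrix has condition number of order $n^2$.
\item Every positive definite matrix supported on the mesh edges has condition number at least of order $\Phi$ relative to the Galerkin matrix, whatever the signs of its entries. So does every symmetric diagonally dominant matrix or M-matrix, whatever its pattern. The order $\Phi$ is attained by an edge Laplacian whose weights are essentially the reciprocals of those in \cite{AVZ}.
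\item These weights give a two-level condition number of exact order $\Phi$. With sufficiently damped Jacobi smoothing, no diagonally dominant coarse matrix or M-matrix does better. With Gauss--Seidel smoothing we prove the same under either of two further conditions on the coarse matrix, (C2) and (C3) in Section~\ref{sec:two}.
\item With the Galerkin coarse matrix, the two-level method is uniform despite the loss of shape regularity. The Galerkin V(1,1)-cycle with Gauss--Seidel smoothing has condition number at least of order $\Phi$.
\end{enumerate}

The closest earlier results come from two directions. Boman, Hendrickson and Vavasis \cite{BHV} approximate finite element matrices by graph Laplacians, with constants depending on mesh quality. Avron, Chen, Shklarski and Toledo \cite{ACST} single out element matrices that have no good diagonally dominant approximation. Elementwise information does not settle the problem for the assembled matrix: here the worst element matrix has condition number of order $n^2$ modulo constants, while the answer is $\Phi$. For constant anisotropic coefficients and linear elements, Yu, Xu and Zikatanov \cite{YXZ} show that the two-level method with point smoothing deteriorates on aligned grids and is uniform for a particular non-aligned grid. The first half of (d) is an analogue of the latter fact. The second half is related to the poor coarse-grid correction of characteristic components studied by Yavneh \cite{Yav}. In our setting the equation is isotropic, and the anisotropy is created by the refinement. General conditioning estimates on anisotropic simplicial meshes can be found in \cite{KHX}. To our knowledge, the rates in (a)--(d) have not been established before.

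Section~\ref{sec:model} describes the meshes and the discretization, identifies the energy norm, and estimates the condition number of the stiffness matrix. Section~\ref{sec:prec} contains the results on preconditioning, and Section~\ref{sec:ex} applies them to three partitions of the unit square.

\section{Model problem and its mimetic discretization}\label{sec:model}

We consider $-\operatorname{div}(\kappa\nabla u)=f$ with homogeneous Dirichlet conditions in a bounded connected Lipschitz polygon $\Omega$. The scalar $\kappa$ is constant on each fine element and lies between fixed positive bounds.

The constants in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on these bounds, on the initial partition, and on the constants in the stated hypotheses. They do not depend on $n$, which is always taken sufficiently large. We write $\CK$ for the ratio of the extreme eigenvalues, $\|\cdot\|_\omega$ for the $L^2$ norm on a set $\omega$, and $\|v\|_X^2=(Xv,v)$ for a symmetric positive definite (SPD) matrix $X$. Quadratic forms are extended to complex vectors by adding the contributions of the real and imaginary parts.

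\subsection{Domain partitioning}

Let $\Omega_0$ be a fixed conforming partition of $\Omega$ into convex polygons. A \emph{flat corner} is a pair $(E,\sfv)$ such that $E\in\Omega_0$ has the angle $\pi$ at its vertex $\sfv$. It is \emph{clamped} if both edges of $E$ at $\sfv$ lie on $\partial\Omega$, and \emph{free} otherwise. Unless stated otherwise, $\Omega_0$ has at least one flat corner. We set $\Lambda=\log n$ if some flat corner is free and $\Lambda=1$ otherwise, so that $\Phi=(n\Lambda)^{2/3}$.

A refinement step joins the mean $\bm x_E$ of the vertices of each polygon $E$ to the midpoints of its edges. The first step produces one quadrilateral for each corner $(E,\sfv)$. We call it a \emph{patch}, and call the patch flat if the corner is flat. Its vertices, counterclockwise, are $\sfv$, $\sfv+\bm a$, $\bm x_E$, $\sfv+\bm b$. It is the image of $\widehat Q=[0,1]^2$ under
\[
F(s,t)=\sfv+s\bm a+t\bm b+st\,\bm c,\qquad \bm c=\bm x_E-\sfv-\bm a-\bm b .
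\]
On each patch we define
\[
\alpha=|\bm a|,\quad\beta=|\bm b|,\quad \xi=(\beta,\alpha),\quad
\dxi=\beta\partial_s+\alpha\partial_t,\quad \eta=\alpha s-\beta t .
\]
Note that $\dxi\eta=0$.

\begin{lemma}\label{lm:geo}
The Jacobian $J=\det(F_s,F_t)$ satisfies $J\simeq1$ on a patch that is not flat. On a flat patch, $J\simeq s+t$, the vectors $\bm a,\bm c$ are linearly independent, and
\begin{equation}\label{eq:dxiF}
\dxi F=(\alpha s+\beta t)\,\bm c .
\end{equation}
In both cases $|F_s|\simeq|F_t|\simeq1$.
\end{lemma}
\begin{proof}
The function $J=\det(\bm a+t\bm c,\bm b+s\bm c)$ is affine. At a corner of $\widehat Q$ it is twice the signed area of the triangle formed by the corresponding vertex of the patch and its two neighbors. Since $\bm x_E$ is interior to $E$, both $J(1,0)$ and $J(0,1)$ are positive.

If the patch is not flat, then $J(0,0)>0$. Let $\phi$ be the affine function equal to $1$ at $\sfv$ and to $0$ at the two neighbors of $\sfv$ in $E$. By convexity $\phi\le0$ at the remaining vertices, so $\phi(\bm x_E)\le1/3$. As $\phi=1/2$ at $\sfv+\bm a$ and $\sfv+\bm b$, the line through these points separates $\sfv$ from $\bm x_E$. Hence $J(1,1)>0$.

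If the patch is flat, then $\beta\bm a+\alpha\bm b=0$. This gives \eqref{eq:dxiF}, $J(0,0)=0$ and $\det(\bm a,\bm c)=J(1,0)>0$. In either case $F_s$ and $F_t$ vanish nowhere on $\widehat Q$.
\end{proof}

A bilinear map sends the center and the edge midpoints of an axis-parallel square to the mean of the vertices and the edge midpoints of the image. After $\ell$ further steps, the mesh $\Omega_h$ is therefore, on each patch, the image of the uniform grid of size $h=1/n$. We call the squares of this grid \emph{cells}. The preceding mesh is $\Omega_H$, with $H=2h$. We introduce the weight
\[
\rho=h+s+t\ \text{ on flat patches},\qquad \rho=1\ \text{ on the others},\qquad \rho_\omega=\max_\omega\rho .
\]
On each fine or coarse cell, $\rho$ is comparable to the value of $J$ at the center. For every axis-parallel square $\omega\subset\widehat Q$,
\begin{equation}\label{eq:weight}
\Big(\frac1{|\omega|}\int_\omega\rho^{-3/2}\Big)^{2/3}\lesssim\rho_\omega^{-1}.
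\end{equation}
To see this on a flat patch, let $r$ be the side of $\omega$. If $\min_\omega\rho\ge r$, then $\rho_\omega\le3\min_\omega\rho$. Otherwise $\rho_\omega\le3r$, and $\int_\omega\rho^{-3/2}\le\int_{[0,r]^2}(s+t)^{-3/2}\lesssim r^{1/2}$.

\subsection{Mimetic finite difference discretization}

The space $V_h$ consists of the vectors of vertex values that vanish on $\partial\Omega$. On a quadrilateral $E$ with vertices $\bm x_1,\dots,\bm x_4$, the local form of \cite{AVZ} is
\[
a_h^E(u,u)=\kappa_E\big(|E|\,|\bm g_E|^2+\sigma_E|\mathsf Pu|^2\big),\qquad
\sigma_E=\frac{|\bm x_1-\bm x_3|^2+|\bm x_2-\bm x_4|^2}{2|E|}.
\]
Here $\bm g_E=|E|^{-1}\int_{\partial E}u\,\bm\nu$, where $u$ is linear on each edge and $\bm\nu$ is the outer normal. The matrix $\mathsf P$ is the orthogonal projection in $\mathbb R^4$ whose kernel consists of the vertex values of affine functions. We denote the assembled matrix by $A$ and its diagonal by $D$. Since each element has four vertices, $A\le4D$.

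We identify $u\in V_h$ with its continuous interpolant that is bilinear in $(s,t)$ on each cell. The averaging prolongation $I_H^h$ of \cite{AVZ} then becomes the inclusion $V_H\subset V_h$. From now on $\nabla=(\partial_s,\partial_t)$, and an integral without a domain is the sum over all patches of the integrals over $\widehat Q$ with respect to $ds\,dt$. On a cell $K$ with center $p_K$,
\begin{equation}\label{eq:cell}
\int_K|\dxi u|^2=h^2|\dxi u(p_K)|^2+\frac{\alpha^2+\beta^2}{12}h^4|u_{st}|^2,\qquad
\int_K|\nabla u|^2=h^2|\nabla u(p_K)|^2+\frac{h^4}6|u_{st}|^2 .
\end{equation}

\begin{lemma}\label{lm:energy}
For all $u\in V_h$,
\[
\|u\|_A^2\simeq\int\big(\rho^{-1}|\dxi u|^2+\rho|\nabla u|^2\big),\qquad
\|u\|_D^2\simeq h^{-2}\int\rho^{-1}|u|^2 .
\]
\end{lemma}
\begin{proof}
Let $E=F(K)$ and evaluate all derivatives at $p_K$. Then $|E|=h^2J$ and the diagonals of $E$ are $h(F_s\pm F_t)$, so $\sigma_E\simeq1/J$. Define $\bm g$ by $\bm g\cdot F_s=u_s$ and $\bm g\cdot F_t=u_t$. The vertex values of $u$ are those of an affine function on $E$ with gradient $\bm g$, plus
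\[
\tfrac14h^2(u_{st}-\bm g\cdot\bm c)\,\zeta,\qquad\zeta=(1,-1,1,-1)^T .
\]
The vector $\zeta$ has mean zero on every edge, so $\bm g_E=\bm g$.

The element is convex because $J\ge0$. Its diagonals thus meet at a point $p\bm x_1+(1-p)\bm x_3=q\bm x_2+(1-q)\bm x_4$ with $p,q\in[0,1]$. The range of $\mathsf P$ is spanned by $(p,-q,1-p,q-1)^T$, which gives $2\le|\mathsf P\zeta|^2\le4$. Since $J\simeq\rho\gtrsim h$,
\[
a_h^E(u,u)\simeq h^2J|\bm g|^2+h^4J^{-1}|u_{st}-\bm g\cdot\bm c|^2
\simeq h^2\rho|\bm g|^2+h^4\rho^{-1}|u_{st}|^2 .
\]
On a flat patch, \eqref{eq:dxiF} gives $\bm g\cdot\bm c=\dxi u/(\alpha s+\beta t)$. Moreover, $\bm g\cdot\bm a=u_s-t\,\bm g\cdot\bm c$ and $|\nabla u|\lesssim|\bm g|$. As $\bm a$ and $\bm c$ are independent,
\[
|\bm g|^2\simeq\rho^{-2}|\dxi u|^2+|\nabla u|^2 .
\]
This also holds on the other patches, where $|\bm g|\simeq|\nabla u|$. The first claim now follows, cell by cell, from \eqref{eq:cell} and $\rho\lesssim1$. A nodal basis function has $|u_{st}|=h^{-2}$, and hence energy $\simeq\rho_K^{-1}$, on each cell $K$ of its support. This proves the second claim.
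\end{proof}

In particular,
\begin{equation}\label{eq:G}
\|u\|_A^2\lesssim\CG(u):=\int\rho^{-1}|\nabla u|^2 .
\end{equation}
The direction $\xi$ of strong coupling is transversal to both families of grid lines. This has the following consequence.

\begin{lemma}\label{lm:local}
Let $\omega\subset\widehat Q$ be a rectangle made of at most $M$ cells in each direction. For every $u\in V_h$ there is an affine function $p(s,t)$ such that
\[
\|u-p\|_{L^\infty(\omega)}+h\|\nabla(u-p)\|_{L^\infty(\omega)}\le C_M\|\dxi u\|_\omega .
\]
\end{lemma}
\begin{proof}
By scaling we may take $h=1$. By finite dimensionality, it suffices to show that $\dxi u=0$ forces $u$ to be affine on $\omega$. By \eqref{eq:cell}, such a $u$ is an affine function of $\eta$ on each cell. Since $\eta$ is nonconstant on every edge, continuity forces these functions to agree on adjacent cells.
\end{proof}

Let $\Pi_H$ denote nodal interpolation onto $V_H$. It reproduces affine functions and is stable in the maximum norm. Applying Lemma~\ref{lm:local} on each coarse cell, and then Lemma~\ref{lm:energy}, we obtain
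\begin{equation}\label{eq:wap}
\|u-\Pi_Hu\|_D\lesssim\|u\|_A\qquad\forall u\in V_h .
\end{equation}

\subsection{Condition number estimates}

\begin{theorem}\label{th:cond}
The extreme eigenvalues of $A$ have orders $n$ and $n^{-2}$. Hence $\CK(A)\simeq n^3$.
\end{theorem}
\begin{proof}
The largest eigenvalue is comparable to the largest entry of $D$. By Lemma~\ref{lm:energy} all entries are $\lesssim n$, and this order is attained at the node $(h,h)$ of a flat patch.

The squared Euclidean norm of $u$ is comparable to $h^{-2}\int|u|^2$. A fixed nonzero function from a fixed level has bounded energy by \eqref{eq:G}, so the smallest eigenvalue is $\lesssim h^2$. It remains to prove
\begin{equation}\label{eq:fried}
\int|u|^2\lesssim\|u\|_A^2 .
\end{equation}
Fix $\delta,\tau>0$ such that $[0,\delta]^2+\tau\xi\subset\widehat Q\setminus[0,\delta]^2$ for all patches. Remove from $\Omega$ fixed small discs about the vertices of the flat corners, whose preimages lie in $[0,\delta]^2$. What remains is a connected Lipschitz domain on which $J\simeq\rho\simeq1$. Friedrichs' inequality on it bounds the part of $\int|u|^2$ outside the discs. For the other part, integration along $\xi$ gives
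\[
\|u\|_{[0,\delta]^2}\lesssim\|u\|_{[0,\delta]^2+\tau\xi}+\|\dxi u\|_{\widehat Q}\lesssim\|u\|_A .\qedhere
\]
\end{proof}

\begin{remark}
For one family of hexagonal grids, Table~2 of \cite{AVZ} reports growth rates $2.4$, $2.4$ and $2.6$ for $\CK(A)$, above the expected value $2$. Flat or nearly flat angles are a possible explanation. We have not examined those grids.
\end{remark}

\section{Two-level preconditioners}\label{sec:prec}

Let $R$ be a smoother, $S=I-RA$ and $\widetilde R=R+R^T-RAR^T$. Let $B_H$ be an SPD matrix on $V_H$. Pre-smoothing with $R^T$, coarse correction with $B_H$ and post-smoothing with $R$ define
\[
B^{-1}=\widetilde R+(SI_H^h)B_H^{-1}(SI_H^h)^T .
\]

\begin{assumption}\label{as:R}
For all $f$, we have $(\widetilde Rf,f)\simeq\|f\|_{D^{-1}}^2$ and $\|Rf\|_D\lesssim\|f\|_{D^{-1}}$.
\end{assumption}

Since $A^{-1}-\widetilde R=SA^{-1}S^T$ and $A\le4D$, this implies
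\begin{equation}\label{eq:S}
\|Su\|_A\le\|u\|_A,\qquad A\le\widetilde R^{-1},\qquad\|u-Su\|_D\lesssim\|u\|_A .
\end{equation}
The assumption holds for the damped Jacobi smoother $R=\frac18D^{-1}$. For Gauss--Seidel in any ordering, $\widetilde R=RDR^T$ and $(R^{-1}u,u)\ge\frac12\|u\|_D^2$. Together with sparsity, this gives $\|Rf\|_D\simeq\|R^Tf\|_D\simeq\|f\|_{D^{-1}}$, so the assumption holds again. It persists for any fixed number $\nu$ of steps. Indeed, $R$ and $\widetilde R$ are then replaced by $\sum_{j<\nu}S^jR$ and $\sum_{j<\nu}S^j\widetilde R(S^T)^j$, and $S$ is bounded in the $D$-norm.

As in \cite{AVZ}, we use the identity \cite[Theorem~3.15]{Vas}
\begin{equation}\label{eq:can}
\|u\|_B^2=\min_{v\in V_H}\big(\|v\|_{B_H}^2+\|u-Sv\|_{\widetilde R^{-1}}^2\big).
\end{equation}
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $B^{-1}A$. Let $A_H$ be the Galerkin matrix, and put
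\[
\theta=\max_{0\ne v\in V_H}\frac{\|v\|_A^2}{\|v\|_{B_H}^2},\qquad
\mu=\max_{0\ne v\in V_H}\frac{\|v\|_{B_H}^2}{\|v\|_A^2},\qquad\text{so that}\quad\CK(B_H^{-1}A_H)=\theta\mu .
\]
The number $\theta$ measures how much $B_H$ overcorrects. Once \eqref{eq:wap} is known, the next lemma follows by the standard argument, which is also used in \cite{AVZ}.

\begin{lemma}\label{lm:std}
Under Assumption~\ref{as:R}, $1\lesssim\lambda_{\max}\le1+\theta$ and $(1+\mu)^{-1}\lesssim\lambda_{\min}\le1$.
\end{lemma}
\begin{proof}
By \eqref{eq:S}, $\|u\|_A\le\sqrt\theta\,\|v\|_{B_H}+\|u-Sv\|_{\widetilde R^{-1}}$ for every $v\in V_H$. Hence $\lambda_{\max}\le1+\theta$. Testing $B\le\widetilde R^{-1}\lesssim D$ with a nodal basis function gives $\lambda_{\max}\gtrsim1$.

For $v=\Pi_Hu$, \eqref{eq:wap} and \eqref{eq:S} give $\|v\|_A+\|u-Sv\|_D\lesssim\|u\|_A$. Hence $B\lesssim(1+\mu)A$. Finally, a vector $f\ne0$ orthogonal to $SV_H$ satisfies $(B^{-1}f,f)=(\widetilde Rf,f)\le(A^{-1}f,f)$, so $\lambda_{\min}\le1$.
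\end{proof}

\subsection{Spectral equivalence results}

We consider two classes of SPD coarse matrices. We call $B_H$ \emph{edge-sparse} if its off-diagonal entries vanish except on the edges of $\Omega_H$. We say that it has \emph{factor width two} if
\[
\|v\|_{B_H}^2=\sum_r|p_r\,v(\sfv_r)+q_r\,v(\sfv_r')|^2
\]
for some real $p_r,q_r$ and some coarse vertices $\sfv_r,\sfv_r'$, which need not be adjacent. The second class contains all positively weighted graph Laplacians, all SPD diagonally dominant matrices and all SPD M-matrices \cite{BCPT}.

Let $\delta_e(v)$ be the difference of $v$ along the edge $e$. Positive weights $w_K$ on the coarse cells define the edge Laplacian
\begin{equation}\label{eq:bw}
b_w(v,v)=\sum_Kw_K\sum_{e\subset\partial K}|\delta_e(v)|^2\simeq\sum_Kw_K\|\nabla v\|_K^2 ,
\end{equation}
which belongs to both classes. In \cite{AVZ}, each fine element $E$ contributes the weight $\kappa_E|E|/|e|^2$ to each of its edges $e$, and a coarse edge receives the mean weight of its two halves. We denote this matrix by $B_H^{\rm AVZ}$. By Lemma~\ref{lm:geo} it is spectrally equivalent to \eqref{eq:bw} with $w_K=\rho_K$. We denote by $B_H^\star$ the matrix of \eqref{eq:bw} with $w_K=\sigma_{F(K)}\simeq\rho_K^{-1}$. Its quadratic form is comparable to $\CG$.

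Two length scales govern both the upper and the lower bound. Let $m$ be the power of two with $m\le(n\Lambda)^{1/3}<2m$, and set
\begin{equation}\label{eq:scales}
d=mh,\qquad T=\sqrt d,\qquad\text{so that}\quad\Phi\simeq m^2\simeq\Lambda/d .
\end{equation}
Note that $h/d$, $d/T$ and $T$ tend to zero. We write $\osc_\omega u=\min_\gamma\|u-\gamma\|_\omega$, where the minimum is over constants.

\begin{lemma}\label{lm:upper}
For all $u\in V_h$, we have $\CG(u)\lesssim\Phi\|u\|_A^2$.
\end{lemma}
\begin{proof}
It suffices to consider one flat patch.

\emph{Step 1.} We show that on every square $\omega$ of $m\times m$ cells,
\begin{equation}\label{eq:GN}
\int_\omega\rho^{-1}|\nabla u|^2\lesssim m^2\int_\omega\rho^{-1}|\dxi u|^2+d^{-2}\rho_\omega^{-1}(\osc_\omega u)^2 .
\end{equation}
Assign to each node of $\omega$ the value of $\nabla u$ at the center of an adjacent cell of $\omega$, and let $\bm q$ be the piecewise bilinear interpolant of these values. For a cell $K\subset\omega$, let $\omega_K$ be the rectangle formed by the cells of $\omega$ that touch $K$. By Lemma~\ref{lm:local}, the values of $\bm q$ and $\nabla u$ on $K$ lie within $Ch^{-1}\|\dxi u\|_{\omega_K}$ of one constant vector. Therefore
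\[
\|\nabla u-\bm q\|_{L^\infty(\omega)}+\|\nabla\bm q\|_\omega\lesssim X:=h^{-1}\|\dxi u\|_\omega .
\]
If $\bar{\bm q}$ is the mean of $\bm q$, the Sobolev--Poincar\'e inequality gives
\[
\Big(\frac1{|\omega|}\int_\omega|\nabla u-\bar{\bm q}|^6\Big)^{1/6}\lesssim X .
\]
For $p=\bar{\bm q}\cdot(s,t)$, Poincar\'e's inequality then yields $\osc_\omega(u-p)\lesssim d^2X$. Since $\osc_\omega p\simeq d^2|\bar{\bm q}|$, we get $|\bar{\bm q}|\lesssim X+d^{-2}\osc_\omega u$. By H\"older's inequality and \eqref{eq:weight}, the left side of \eqref{eq:GN} is $\lesssim d^2\rho_\omega^{-1}(X^2+|\bar{\bm q}|^2)$. This proves \eqref{eq:GN}.

\emph{Step 2.} Let $U=[0,T']^2$, where $T'$ is the least multiple of $d$ with $T'\ge T$. Outside $U$ we have $\rho^{-1}\le\rho/d$, so this region contributes $\lesssim d^{-1}\|u\|_A^2$ to $\CG(u)$. Tile $U$ by squares $\omega$ of side $d$. By \eqref{eq:scales} and \eqref{eq:GN}, it remains to prove
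\[
Y:=d^{-2}\sum_{\omega\subset U}\rho_\omega^{-1}(\osc_\omega u)^2\lesssim\frac\Lambda d\,\|u\|_A^2 .
\]
The level lines of $\eta$ are parallel to $\xi$, and $\rho$ increases linearly along them. Let $W(\eta)$ be the integral of $\rho^{-1}|\dxi u|^2+\rho|\nabla u|^2$ over such a line within $\widehat Q$. Then $\int_{\mathbb R}W(\eta)\,d\eta\lesssim\|u\|_A^2$. For two points $x,y$ of one line, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:line}
|u(x)-u(y)|^2\lesssim\max\{\rho(x),\rho(y)\}^2\,W(\eta).
\end{equation}

If the corner is clamped, each line starts at a point of $\{st=0\}$, where $u=0$. Hence $|u|^2\lesssim\rho^2W(\eta)$ and
\[
Y\lesssim d^{-2}\int_U\rho\,W(\eta)\lesssim d^{-2}T^2\|u\|_A^2=d^{-1}\|u\|_A^2 .
\]

If the corner is free, let $T\le\tau\le2T$. Poincar\'e's inequality on $\omega+\tau\xi$ gives
\[
(\osc_\omega u)^2\lesssim\int_\omega\big(|u(x)-u(x+\tau\xi)|^2+d^2|\nabla u(x+\tau\xi)|^2\big)\,dx .
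\]
Here $\rho(x+\tau\xi)\simeq T$. By \eqref{eq:line} and the definition of $W$, the mean of the integrand over $\tau$ is $\lesssim(T^2+d^2T^{-2})W(\eta)=2dW(\eta)$. The integral of $\rho^{-1}$ along a line is $\lesssim\log n$, and so
\[
Y\lesssim d^{-1}\int_U\rho^{-1}W(\eta)\lesssim d^{-1}\log n\,\|u\|_A^2 .\qedhere
\]
\end{proof}

For the lower bounds we use a wave supported in a strip of width $d$ and length $T$ along $\xi$. Fix smooth functions $\chi,\chi_0$ with values in $[0,1]$. The first is supported in $[1,4]$ and equals $1$ on $[2,3]$. The second equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. We define an amplitude $\psi$ and an interval $\mathcal I$ as follows.
\begin{itemize}
\item If all flat corners are clamped, choose a flat patch $Q$. Put $\psi=\chi(\eta/d)\chi(t/T)$ on $Q$, and $\mathcal I=[2T,3T]$.
\item Otherwise, choose the patch $Q$ of a free flat corner. One of its two sides at $\sfv$ is shared with another patch $Q'$ having the same origin $\sfv$. Exchanging the roles of $s$ and $t$ does not affect $\rho$ or $\dxi$, so we may assume that the common side is $t=0$ in both patches. The two functions $\eta$ then agree on it. On $Q$ and $Q'$, put $\psi=\chi(\eta/d)\chi_0(t/T)$ if the patch is flat and $\psi=\chi(\eta/d)\chi_0(t/d)$ if it is not. Put $\mathcal I=[0,T]$.
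\end{itemize}
On all other patches $\psi=0$. The function $\psi e^{i\eta/d}$ is continuous and vanishes on $\partial\Omega$. We set
\[
z=\Pi_H(\psi e^{i\eta/d}),\qquad\Sigma=\{2d\le\eta\le3d,\ t\in\mathcal I\}\ \text{ in the patch }Q .
\]
On $\Sigma$ we have $\psi=1$ and $\rho\simeq d+t$. Cut $\mathcal I$ into intervals of length $d$, discarding the remainder. In the part of $\Sigma$ corresponding to each interval, choose a square of side $\simeq d$ made of coarse cells. Since $\log(T/d)\simeq\log n$, this family $\CF$ of nonoverlapping squares satisfies
\begin{equation}\label{eq:F}
d^{-2}\sum_{\omega\in\CF}\frac{|\omega|}{\rho_\omega}\simeq\frac1d\int_{\mathcal I}\frac{dt}{d+t}\simeq\frac\Lambda d\simeq\Phi .
\end{equation}

We need two modifications of $z$. The first is the reflected wave
\[
z'=\Pi_H(\psi e^{i(\alpha s+\beta t)/d}).
\]
For the second, let $k\simeq m$ be the largest odd integer with $k\max\{\alpha,\beta\}H\le d$, and define
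\[
\Psi:\mathbb C\to\mathbb C,\qquad\Psi(re^{i\vartheta})=k^{-1}re^{ik\vartheta}.
\]
Away from the origin the differential of $\Psi$ has singular values $1$ and $1/k$, so $\Psi$ is $1$-Lipschitz. Since $k$ is odd, $\Psi(pw)=p\Psi(w)$ for all real $p$. For complex $v\in V_H$, we define $\Psi v\in V_H$ by applying $\Psi$ to the coarse nodal values. Part (iii) below is a variant of the classical contraction property of Dirichlet forms \cite{BeDe}.

\begin{lemma}\label{lm:test}
The following statements hold.
\begin{enumerate}[(i)]
\item $\|z\|_A^2\lesssim1$, whereas $\|z'\|_A^2\gtrsim\Phi$ and $\|\Psi z\|_A^2\gtrsim\Phi$.
\item If $B_H$ is edge-sparse, then $\|z'\|_{B_H}=\|z\|_{B_H}$.
\item If $B_H$ has factor width two, then $\|\Psi v\|_{B_H}\le\|v\|_{B_H}$ for all complex $v\in V_H$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $f=\psi e^{i\eta/d}$. Its derivatives of order $j$ are $\lesssim d^{-j}$, so $|\nabla z|\lesssim1/d$ and $|\nabla(z-f)|\lesssim h/d^2$. On a patch that is not flat, the support of $z$ has area $\lesssim d^2$, and the energy is $\lesssim1$.

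On a flat patch the support has area $\lesssim dT$. On this support $\rho\simeq d+t\lesssim T$, and the integral of $\rho^{-1}$ is $\lesssim d\Lambda$. Since $\dxi\eta=0$, we have $|\dxi f|\lesssim1/T$, and $\dxi f=0$ for $t<T$. The integrals of $\rho^{-1}|\dxi f|^2$, $\rho^{-1}|\dxi(z-f)|^2$ and $\rho|\nabla z|^2$ are thus bounded, up to constants, by
\[
\frac{dT}{T^3}=1,\qquad\frac{h^2}{d^4}\,d\Lambda=\frac{\Lambda}{m^2d}\simeq1,\qquad\frac{dT\cdot T}{d^2}=1 ,
\]
respectively. Hence $\|z\|_A\lesssim1$.

On the squares of $\CF$ we have $|\dxi z'|\ge2\alpha\beta/d-Ch/d^2\gtrsim1/d$. On the same squares $\Psi z$ interpolates $k^{-1}e^{ik\eta/d}$, so
\[
|(\Psi z)_{st}|=\frac{|e^{ik\alpha H/d}-1|\,|e^{-ik\beta H/d}-1|}{kH^2}\simeq\frac1{hd}.
\]
By \eqref{eq:cell}, $\|\dxi\Psi z\|_\omega^2\gtrsim|\omega|/d^2$ for $\omega\in\CF$. Both lower bounds follow from Lemma~\ref{lm:energy} and \eqref{eq:F}.

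(ii) The number $\|z\|_{B_H}^2$ is a linear combination of the quantities $\operatorname{Re}\big(z(\sfv)\overline{z(\sfv')}\big)$, where $\sfv$ and $\sfv'$ are equal or joined by an edge. Along an edge only one of $s,t$ varies. The phase differences of $z$ and $z'$ therefore agree up to sign, and these quantities are the same for both functions.

(iii) For real $p,q$ and complex $w,w'$,
\[
|p\Psi(w)+q\Psi(w')|=|\Psi(pw)-\Psi(-qw')|\le|pw+qw'| .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:equiv}
If the SPD matrix $B_H$ is edge-sparse or has factor width two, then
\[
\CK(B_H^{-1}A_H)\gtrsim\Phi ,
\]
with a constant independent of $B_H$. This order is attained, since $A_H\lesssim B_H^\star\lesssim\Phi A_H$.
\end{theorem}
\begin{proof}
Take $w=z'$ in the first case and $w=\Psi z$ in the second. By Lemma~\ref{lm:test},
\[
\Phi\lesssim\|w\|_A^2\le\theta\|w\|_{B_H}^2\le\theta\|z\|_{B_H}^2\le\theta\mu\|z\|_A^2\lesssim\theta\mu .
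\]
The bounds for $B_H^\star$ are \eqref{eq:G} and Lemma~\ref{lm:upper}.
\end{proof}

\subsection{Condition number of the preconditioned matrix}\label{sec:two}

Theorem~\ref{th:equiv} does not by itself give a lower bound for the two-level method, because smoothing might compensate for a poor coarse matrix. We exclude this under any one of the following conditions.
\begin{enumerate}
\item[(C1)] $\|Sv\|_A\gtrsim\|v\|_A$ for all $v\in V_H$.
\item[(C2)] $\theta\lesssim1$.
\item[(C3)] $B_H$ is spectrally equivalent to a form \eqref{eq:bw} in which $w_K\simeq w_{K'}$ for adjacent coarse cells of the same patch.
\end{enumerate}
Condition (C1) does not restrict $B_H$. It holds for a fixed number of Jacobi steps with a fixed damping factor below $1/4$. The other two conditions do not restrict the smoother. Condition (C2) holds whenever the coarse correction is nonexpansive in the energy norm, since then $\theta\le2$. Condition (C3) holds for $B_H^{\rm AVZ}$, for $B_H^\star$ and for unit weights.

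\begin{lemma}\label{lm:max}
Under Assumption~\ref{as:R}, each of (C1)--(C3) implies $\lambda_{\max}\simeq1+\theta$. Under (C3), this quantity is also comparable to $1+\max_K(\rho_Kw_K)^{-1}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:std}, the first claim reduces to $\theta\lesssim\lambda_{\max}$, which is immediate under (C2). By \eqref{eq:can}, $\|Sv\|_B\le\|v\|_{B_H}$, and so
\begin{equation}\label{eq:lmax}
\|Sv\|_A^2\le\lambda_{\max}\|v\|_{B_H}^2\qquad\forall v\in V_H .
\end{equation}
This settles (C1). Under (C3), \eqref{eq:G} gives $\theta\lesssim\max_K(\rho_Kw_K)^{-1}$. It therefore suffices to prove $\lambda_{\max}\gtrsim(\rho_Kw_K)^{-1}$ for every coarse cell $K$.

Let $M$ be an even integer. In the patch of $K$, choose a square $\omega\subset\{s\ge MH\}$ of $M\times M$ coarse cells at distance $O(Mh)$ from $K$. Then $\rho_\omega\le3\min_\omega\rho$. Let $v\in V_H$ be the tensor product hat function supported on $\omega$, with value $1$ at its center. By \eqref{eq:G}, \eqref{eq:S} and Lemma~\ref{lm:energy},
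\[
\|v\|_A^2\le C\rho_\omega^{-1},\qquad\|v-Sv\|_\omega\le C'h ,
\]
with constants independent of $M$. By scaling, the distance in $L^2(\omega)$ from $v$ to the affine functions is $c_0Mh$ for an absolute constant $c_0>0$.

Fix $M$ with $c_0M\ge C'+1$. Then $Sv$ has distance at least $h$ from the affine functions, and Lemma~\ref{lm:local} gives $\|\dxi Sv\|_\omega\gtrsim1$. Thus $\|Sv\|_A^2\gtrsim\rho_\omega^{-1}\simeq\rho_K^{-1}$. Since $\|v\|_{B_H}^2\lesssim w_K$, \eqref{eq:lmax} completes the proof.
\end{proof}

We can now state the main result on the two-level method.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:R} hold.
\begin{enumerate}[(i)]
\item If $B_H=A_H$, then $\CK(B^{-1}A)\simeq1$.
\item If $B_H$ has factor width two, then $\lambda_{\min}\lesssim(1+\theta)/\Phi$. If in addition one of (C1)--(C3) holds, then $\CK(B^{-1}A)\gtrsim\Phi$.
\item If $B_H=B_H^\star$, then $\CK(B^{-1}A)\simeq\Phi$.
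\item If $B_H=B_H^{\rm AVZ}$, then $\CK(B^{-1}A)\simeq n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lm:std} with $\theta=\mu=1$.

For (ii), apply \eqref{eq:can} to the real and imaginary parts of $z$. This gives a complex $v\in V_H$ with
\[
\|v\|_{B_H}^2+\|z-Sv\|_D^2\lesssim\|z\|_B^2 .
\]
By \eqref{eq:S}, $\|v-Sv\|_D^2\lesssim\|v\|_A^2\le\theta\|v\|_{B_H}^2$. Hence $\|z-v\|_D^2\lesssim(1+\theta)\|z\|_B^2$. On $V_H$, Lemma~\ref{lm:energy} shows that $\|\cdot\|_D^2$ is comparable to a weighted sum of squares of the coarse nodal values. Since $\Psi$ is $1$-Lipschitz, it follows that $\|\Psi z-\Psi v\|_D\lesssim\|z-v\|_D$. Using $A\le4D$ and Lemma~\ref{lm:test}(iii), we obtain
\begin{equation}\label{eq:key}
\|\Psi z\|_A^2\lesssim\theta\|\Psi v\|_{B_H}^2+\|z-v\|_D^2\lesssim(1+\theta)\|z\|_B^2 .
\end{equation}
By Lemma~\ref{lm:test}(i), the left side is $\gtrsim\Phi$, and $\|z\|_B^2\le\|z\|_A^2/\lambda_{\min}\lesssim1/\lambda_{\min}$. This proves the first claim. The second follows from Lemma~\ref{lm:max}.

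In (iii), Theorem~\ref{th:equiv} gives $\theta\lesssim1$ and $\mu\lesssim\Phi$. Lemma~\ref{lm:std} gives the upper bound, and (ii) gives the lower bound.

In (iv), (C3) holds with $w_K=\rho_K$. Lemma~\ref{lm:energy} gives $\mu\lesssim1$, so $\lambda_{\min}\simeq1$. Lemma~\ref{lm:max} gives $\lambda_{\max}\simeq\max_K\rho_K^{-2}\simeq n^2$.
\end{proof}

\begin{remark}
The analysis in \cite{AVZ} first replaces $A$ by a fine edge Laplacian, and then preconditions that matrix. This does not avoid the order $n^2$. The fine edge form is comparable to $\int\rho|\nabla u|^2$. By Lemma~\ref{lm:energy}, the ratio of $\|u\|_A^2$ to this form lies between constant multiples of $1$ and $n^2$. The two orders are attained by the nodal basis functions at $(\frac12,\frac12)$ and $(h,h)$ in a flat patch. Thus every preconditioner spectrally equivalent to the fine edge Laplacian gives a condition number of order $n^2$ for $A$.
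\end{remark}

\begin{remark}
The growth in Theorem~\ref{th:main}(ii) is not caused by a bounded number of outlying eigenvalues. In any flat patch, use the construction for $\Lambda=1$ with $\chi(\eta/d)$ replaced by $\chi(\eta/d-5j)$, for integers $0\le j\le T/d$. This gives $\simeq n^{1/3}$ functions $z_j$ with disjoint supports, on all of which $\rho\simeq T$. For $z=\sum_j\gamma_jz_j$, the proof of Lemma~\ref{lm:test} gives $\|z\|_A^2\lesssim\sum|\gamma_j|^2$ and $\|\Psi z\|_A^2\gtrsim n^{2/3}\sum|\gamma_j|^2$. The proof of \eqref{eq:key} applies to every complex $z\in V_H$. By the min-max principle, under the hypotheses of (ii), at least $cn^{1/3}$ eigenvalues are $\lesssim n^{-2/3}\lambda_{\max}$.
\end{remark}

\subsection{The V-cycle}

Theorem~\ref{th:main}(i) suggests using Galerkin matrices on all levels. Let $V_0\subset\dots\subset V_\ell=V_h$ be the spaces with cell sizes $h_j=2^{-j}$. Let $B_V$ be the V-cycle preconditioner with Galerkin matrices and an exact solve on $V_0$. On every other level it performs one Gauss--Seidel sweep, in any ordering, before the coarse correction, and the reverse sweep after it.

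This is the symmetric successive subspace correction method for the subspaces $W_1,\dots,W_N$ consisting of the spans of the individual nodal basis functions of levels $\ell,\dots,1$, followed by $V_0$. If $P_i$ is the $A$-orthogonal projection onto $W_i$, the Xu--Zikatanov identity \cite{XZ,Vas} states that
\begin{equation}\label{eq:XZ}
\|u\|_{B_V}^2=\min\Big\{\sum_i\Big\|P_i\sum_{r\ge i}w_r\Big\|_A^2:\ w_i\in W_i,\ \sum_iw_i=u\Big\}.
\end{equation}

\begin{theorem}\label{th:V}
We have $\CK(B_V^{-1}A)\gtrsim\Phi$ and $\|I-B_V^{-1}A\|_A\ge1-C/\Phi$.
\end{theorem}
\begin{proof}
We first pass to an additive norm, by an argument found in \cite{Zik}. Every decomposition in \eqref{eq:XZ} satisfies
\[
\sum_i\Big(Aw_i,P_i\sum_{r\ge i}w_r\Big)=\tfrac12\|u\|_A^2+\tfrac12\sum_i\|w_i\|_A^2 .
\]
By the Cauchy--Schwarz inequality, the minimizing decomposition has $\sum_i\|w_i\|_A^2\le4\|u\|_{B_V}^2$.

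For $u\in V_j$, put $|u|_j^2=\sum_K\rho_K^{-1}\max_K|u|^2$, where $K$ runs over the cells of level $j$. By Lemma~\ref{lm:energy}, a nodal basis function of level $j$ has energy $\gtrsim\rho_K^{-1}$ on each such cell in its support. On $V_0$, \eqref{eq:fried} gives $|u|_0\lesssim\|u\|_A$. Grouping the terms by level, we find
\[
z=\sum_{j=0}^\ell u_j,\qquad u_j\in V_j,\qquad\sum_j|u_j|_j^2\lesssim\|z\|_{B_V}^2 .
\]

Consider the seminorm
\[
[u]^2=d^{-2}\sum_{\omega\in\CF}\rho_\omega^{-1}(\osc_\omega u)^2 .
\]
On $\omega\in\CF$ we have $z=e^{i\eta/d}+O(m^{-2})$. Hence $(\osc_\omega z)^2\simeq|\omega|$, and $[z]^2\simeq\Phi$ by \eqref{eq:F}. If $h_j\le d$, then \eqref{eq:weight} gives
\[
[u_j]^2\le d^{-2}\int\rho^{-1}|u_j|^2\lesssim(h_j/d)^2|u_j|_j^2 .
\]
If $h_j>d$, a cell $K$ of level $j$ satisfies $|K\cap\Sigma|\lesssim dh_j$. H\"older's inequality and \eqref{eq:weight} give $\int_{K\cap\Sigma}\rho^{-1}\lesssim(d/h_j)^{1/3}h_j^2\rho_K^{-1}$. By Poincar\'e's inequality and an inverse estimate,
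\[
[u_j]^2\lesssim\int_\Sigma\rho^{-1}|\nabla u_j|^2\lesssim(d/h_j)^{1/3}|u_j|_j^2 .
\]
Both factors decay geometrically away from the level where $h_j=d$. Therefore
\[
\Phi\simeq[z]^2\le\Big(\sum_j[u_j]\Big)^2\lesssim\sum_j|u_j|_j^2\lesssim\|z\|_{B_V}^2 .
\]
Since $\|z\|_A\lesssim1$, the smallest eigenvalue of $B_V^{-1}A$ is $\lesssim1/\Phi$. The error operator annihilates $W_1$, so $1$ is also an eigenvalue. Both claims follow.
\end{proof}

\section{Examples}\label{sec:ex}

We illustrate the results on three initial partitions of the unit square.
\begin{itemize}
\item \emph{Square}: the square itself, with its four vertices. There is no flat corner and $\rho=1$. The rates follow from Lemmas~\ref{lm:energy} and~\ref{lm:std} and from \eqref{eq:fried}, whose proofs do not require a flat corner.
\item \emph{Pentagon}: the square with the additional vertex $(\frac12,0)$. There is one clamped flat corner, with
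\[
F(s,t)=\big(\tfrac12+\tfrac14(s-t),\ \tfrac25st\big).
\]
The fine element at this corner has width $h/2$ and height $2h^2/5$.
\item \emph{T-junction}: the upper half of the square, together with the two squares of side $\frac12$ below it. The hanging node $(\frac12,\frac12)$ gives one free flat corner.
\end{itemize}
The table lists the exact orders proved above. They hold for every smoother satisfying Assumption~\ref{as:R}, including Gauss--Seidel.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|ccc}
&&\multicolumn{3}{c}{$\CK(B^{-1}A)$}\\
&$\CK(A)$&$B_H=B_H^{\rm AVZ}$&$B_H=B_H^\star$&$B_H=A_H$\\\hline
Square&$n^2$&$1$&$1$&$1$\\
Pentagon&$n^3$&$n^2$&$n^{2/3}$&$1$\\
T-junction&$n^3$&$n^2$&$(n\log n)^{2/3}$&$1$
\end{tabular}
\end{center}

Moving the hanging node to $(\frac12,\frac12-\varepsilon)$ makes all three polygons strictly convex and keeps them uniformly shape regular. For fixed $n$, the matrix $A_H$ depends continuously on $\varepsilon$. The lower bound of Theorem~\ref{th:equiv} thus persists when $\varepsilon$ is small enough, depending on $n$. Hence, even for strictly convex polygons, the constant in the coarse spectral equivalence cannot be bounded in terms of the shape regularity of $\Omega_0$ alone.

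\section{Conclusions}

Under repeated midpoint refinement, a single hanging node raises the condition number of the two-level method of \cite{AVZ} to order $h^{-2}$. The coarse space and the smoother remain adequate, since the Galerkin two-level method is uniform. The loss comes from replacing the Galerkin matrix by an edge Laplacian. Inverting the edge weights reduces it to $(h^{-1}|\log h|)^{2/3}$, and no edge-sparse or diagonally dominant matrix approximates the Galerkin matrix to a better order.

Two questions are left open. Our lower bound for the full two-level method requires factor width two and one of (C1)--(C3), and we do not know whether the latter conditions can be dropped for Gauss--Seidel smoothing. For the V-cycle we have proved only a lower bound.

\end{document}
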